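# When can qualitative spatial change be predicted? A classification of homogeneous and semialgebraic concrete domains under uniformly mixing motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isli proposed adding probabilities to his spatio-temporal description logics, so that they could be used for prediction. We ask what can be predicted when the probabilities come from an actual random motion. A concrete domain has finitely many predicates and a probability measure $\mu$. A scene is filmed, and we assume that the law of each frame, given the past, is within a constant factor of $\mu$. A deterministic finite-state observer stores a bounded number of frames and compares them through the predicates. The problem is to decide whether it almost surely reaches a given set of states.

We give an exact criterion for homogeneous domains, in which almost every tuple of objects extends in every way that its qualitative type allows. Let $G_k(\varepsilon)$ be the probability that $k$ random objects have a possible extension of probability at most $\varepsilon$. If some $G_k$ is bounded below by a power of $\varepsilon$ near zero, the problem is $\Pi^0_2$-hard for some fixed number of stored frames. Otherwise a finite Markov chain with uniform transitions answers every almost-sure $\omega$-regular question correctly. For bounded semialgebraic domains with the uniform measure, homogeneous or not, prediction is decidable exactly when the predicates reduce, up to null sets, to a finite partition of the objects. Undecidability needs neither order nor arithmetic: it holds for equality alone under a geometric or Zipf law. It also holds for RCC8, cardinal directions and cyclic orientations under every measure of full support.

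## 1. Introduction

Qualitative spatial reasoning describes a scene through finitely many relations between its objects. Isli [2003] combined calculi of this kind with temporal logic. His description logics $\mathcal{MTALC}(\mathcal D_x)$ have a concrete domain generated by a calculus $x$, such as RCC8, the cardinal direction algebra $\mathcal{CDA}$, or the algebra $\mathcal{CYC}_t$ of orientations. They can compare the present position of an object with its position at another time. Satisfiability in such logics is now well understood [Lutz and Miličić 2007; Demri and Gu 2026].

Satisfiability tells us what may happen. Surveillance and scene interpretation, two of the intended applications, also ask what will happen. For this purpose Isli suggested attaching probabilities to qualitative transitions, for example by making all available transitions equally likely. Two questions follow. When does such a finite model agree with a real random motion, at least on the events of probability one? When it does not, can some other algorithm do better?

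We answer both questions for homogeneous domains, and we determine the decidable cases among semialgebraic domains. The motions are *uniformly mixing*: given the past, each frame has a law within a constant factor of a fixed measure $\mu$. Brownian motion in a box, filmed at a constant rate, is an example. Properties are specified by finite-state *observers* that remember a bounded number of frames. The results are as follows.

1. **A general cause of undecidability.** Call a domain *rich* if constraints of positive probability at most $\varepsilon$ can be recognisably set up with probability polynomial in $\varepsilon$ (Definition 2.5). Over every rich domain, observers simulate counter machines. Almost-sure reachability is then $\Pi^0_2$-hard, and reachability probabilities cannot be approximated (Theorem 4.7 and Corollary 4.8).
2. **Homogeneous domains.** Here richness is the only obstacle. If the domain is not rich, the uniform finite model is correct for all almost-sure $\omega$-regular properties. A second threshold separates finite from infinite expected waiting times (Theorem 5.3).
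3. **Semialgebraic domains.** A bounded semialgebraic domain with the uniform measure is either rich or essentially finite, and in the latter case prediction is decidable (Theorem 6.2).

Thus a homogeneous domain admits no intermediate situation. Either the uniform model gives all the almost-sure answers, or no algorithm does.

### 1.1 Counting with rare events: an overview

A stored tuple of objects can serve as a coin. To toss it, the observer checks whether fresh objects satisfy a fixed constraint with it. A coin that seldom shows heads is a long timer. While this timer runs, the observer can inspect new coins and keep one that shows heads still less often.

The difficulty is that richness gives only a lower bound on the supply of rare coins. Their biases may have atoms and arbitrarily large gaps, and their distribution need not be computable. There is no reason for an improvement step to have a stable effect that could stand for "add one".

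We therefore measure coins on a scale built from the quantiles of their own distribution. One improvement moves a coin up this scale by an uncontrolled but bounded number of levels. We then repeat the improvement for as long as the original coin's timer runs. The resulting map grows so fast that it absorbs its own noise: independent iterations from the same coin stay in the same sequence of disjoint windows. The index of the window is an exact counter.

### 1.2 The relation to Bayesian networks

Isli [2003, Sections 1.3 and 9.3] lets the relation between two objects move uniformly to a conceptual neighbour. He does not give a semantics in terms of random motion, so the formalisation below is ours. Our *uniform chain* applies his rule to the whole qualitative state of the observer. Its available moves are those that can occur between two consecutive frames.

### 1.3 Related work

Observers are deterministic register automata in the style of Kaminski and Francez [1994]. The closest work on their probabilistic behaviour concerns real-time systems. Alur, Courcoubetis and Dill [1991] proposed a finite abstraction for almost-sure verification. Brázdil et al. [2011] showed that it fails when records become harder and harder to break, and they proved positive results when clock values can be kept separated. Bertrand et al. [2014] use a uniform finite chain for stochastic timed automata and prove it correct under almost-sure fairness. Abdulla, Ben Henda and Mayr [2007] introduced the related notion of decisiveness. Our passage from fairness to a finite chain follows these papers. What we add on that side is a necessary and sufficient condition on the domain.

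Bouyer et al. [2020] prove undecidability for stochastic hybrid systems, whose variables evolve at different rates. Kaminski and Katoen [2015] prove $\Pi^0_2$-completeness of almost-sure termination for probabilistic programs. Both models have arithmetic available, whereas an observer may have only equality.

Comparing small probabilities by a race between rare events is an old idea [Hellman and Cover 1970; Freivalds 1981]. Mossel and Peres [2005] study finite automata that toss coins of unknown bias. Soloveichik et al. [2008] make the errors of a counter simulation summable by slowing it down. We use both the race and the slowing down.

### 1.4 Background

A $\Pi^0_2$ sentence has the form $\forall i\,\exists j\,R(i,j)$ with $R$ decidable. Every recursively enumerable set is, effectively, the halting set of a three-counter machine that receives its input in the first counter [Minsky 1967]. Every $\omega$-regular language is recognised by a deterministic Muller automaton.

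We use the conditional Borel–Cantelli lemma in the following form. If each of infinitely many successive trials succeeds with conditional probability at least a fixed positive number, then almost surely infinitely many succeed.

## 2. Measured concrete domains, films and observers

**Definition 2.1 (measured domain).** A measured domain $\mathcal D=(\Delta,\Phi,\mu)$ consists of a standard Borel space $\Delta$ of objects, a finite set $\Phi$ of Borel predicates, and a probability measure $\mu$ on $\Delta$. A *constraint* is a Boolean combination of predicates applied to variables. The *type* $\mathrm{tp}(\bar a)$ of a tuple records which atomic constraints it satisfies. A type of $k$-tuples is *possible* if it has positive $\mu^k$-measure.

There are finitely many types of each length. Scenes with several moving objects are covered by taking tuples as the elements of $\Delta$.

**Definition 2.2 (film).** Let $\kappa\ge1$. A $\kappa$-film is a sequence $X_1,X_2,\ldots$ of random objects, called frames, such that for all $t$ and all Borel sets $S$, almost surely
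$$\kappa^{-1}\mu(S)\le \Pr(X_t\in S\mid X_1,\ldots,X_{t-1})\le\kappa\,\mu(S).$$
A *film* is a $\kappa$-film for some $\kappa$. It is *effective* if the probability that $(X_1,\ldots,X_t)$ has type $\tau$ is computable uniformly in $t$ and $\tau$.

After a finite stopping time, the next $j$ frames have a conditional law between $\kappa^{-j}\mu^j$ and $\kappa^j\mu^j$. Any $j$ frames with distinct fixed indices have a joint law at most $\kappa^j\mu^j$. Hence a property of almost every tuple holds, almost surely, for all tuples of frames with distinct indices.

**Definition 2.3 (observer).** A $k$-observer has $k$ registers, a finite set $Q$ of states, an initial state $q_0$, and a table $\delta$. The table maps a state and a $(k+1)$-type to an element of $Q\times\{0,\ldots,k\}$. The registers start with the first $k$ frames. Suppose that the observer is in state $q$, holds $\bar a$, and reads $x$, and let $\delta(q,\mathrm{tp}(\bar a,x))=(q',i)$. It moves to $q'$ and, if $i>0$, overwrites register $i$ with $x$.

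Over Isli's calculi an observer is a weakly cyclic TBox. Take one concrete feature for the current frame, one for each register, and one primitive concept for each state. A move is described by a concept $\mathit{Step}$, which uses $\exists(fg_i)(g_j).\mathit{EQ}$, or its counterpart in the calculus, to carry values to the next moment. The axiom $B\doteq \mathit{Step}\sqcap\exists f.B$ describes the run, and the eventuality concept $E\doteq A\sqcup\exists f.E$ says that it reaches $A$.

**Definition 2.4 (prediction).** For $A\subseteq Q$, let $\Diamond A$ and $\Box\Diamond A$ be the events that the observer visits $A$ at least once and infinitely often, respectively. Fix a domain and a film. *Prediction is decidable* if, for each $k$, an algorithm decides from a $k$-observer and a set $A$ whether $\Pr(\Diamond A)=1$.

**Definition 2.5 (rich domain).** For a constraint $\varphi(\bar a,\bar x)$ with $|\bar a|=r$ and $|\bar x|=m$, put
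$$p(\bar a)=\mu^m\{\bar x:\varphi(\bar a,\bar x)\}.$$
The domain is rich if there are constraints $\theta(\bar a)$ and $\varphi(\bar a,\bar x)$ and a constant $C>0$ such that:

1. $p(\bar a)>0$ for almost every $\bar a$ satisfying $\theta$; and
2. $\mu^r\{\bar a:\theta(\bar a),\ p(\bar a)\le\varepsilon\}\ge\varepsilon^C$ for all sufficiently small $\varepsilon>0$.

**Definition 2.6 (homogeneous domain).** For a possible $(k+1)$-type $\tau$, put $p_\tau(\bar a)=\mu\{x:\mathrm{tp}(\bar a,x)=\tau\}$. The domain is homogeneous if, for all $k$ and all such $\tau$, we have $p_\tau(\bar a)>0$ for almost every $\bar a$ whose type is extended by $\tau$. In that case we write
$$\rho_k(\bar a)=\min_\tau p_\tau(\bar a),\qquad G_k(\varepsilon)=\mu^k\{\rho_k\le\varepsilon\},$$
where the minimum is over the possible types extending $\mathrm{tp}(\bar a)$.

Homogeneity is the almost-everywhere form of global consistency: a partial solution of an atomic network can be extended without backtracking. Ackerman, Freer and Patel [2016] construct many measures of this kind.

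## 3. Examples

**Example 3.1 (continuous motion).** Let a point perform reflected Brownian motion in a box, or let an orientation perform Brownian motion on the circle. Take one frame per unit of time. The transition density lies between two positive constants, so the frames form a film for the uniform measure. Independent samples from any measure form a $1$-film.

**Example 3.2 (a wrong prediction).** Sample independent uniform points of a square, with the predicates of $\mathcal{CDA}$. This domain is homogeneous, because the horizontal and vertical lines through $k$ generic points cut the square into $(k+1)^2$ rectangles of positive area.

Let an observer store the westernmost point seen so far, and raise an alarm whenever two consecutive frames break the record. In the uniform qualitative model each frame breaks the record with probability $1/2$, so there are almost surely infinitely many alarms. In the film, frames $t$ and $t+1$ both break it with probability $1/(t(t+1))$, so there are almost surely finitely many. This is the phenomenon found by Brázdil et al. [2011] for clocks.

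**Example 3.3 (named places).** Take countably many pairwise disconnected regions, with the $n$-th seen with probability $w_n>0$. Only the RCC8 relations $\mathit{EQ}$ and $\mathit{DC}$ occur, so the domain is $(\mathbb N,=)$. It is homogeneous. Section 8 shows that decidability depends on how fast the weights $w_n$ decrease.

## 4. Observers over a rich domain simulate counter machines

Fix $\theta,\varphi,r,m,C$ as in Definition 2.5, a number $\kappa\ge1$, and an error bound $0<\eta<1/2$. Every probability bound in this section holds for every $\kappa$-film, conditionally on all frames read before the operation in question begins.

### 4.1 Coins and their levels

A *coin* is an $r$-tuple $a$ satisfying $\theta$. A *draw* reads $r$ fresh frames and yields a coin if they satisfy $\theta$. Almost surely every coin drawn has $p(a)>0$.

A *flip* reads $r+m$ fresh frames and returns the truth value of $\theta\wedge\varphi$ on them. The $\mu^{r+m}$-measure of this constraint lies strictly between $0$ and $1$. So there is $\gamma\in(0,1/2]$ such that each outcome of a flip has probability at least $\gamma$.

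Let $j$ be a large integer. A *toss* of the coin $a$ makes $j$ flips and then reads $m$ frames $\bar x$. It shows heads if all the flips are true and $\varphi(a,\bar x)$ holds. Put
$$\sigma=\lfloor(1-\gamma)^{-j}\kappa^{-m}\rfloor,\qquad s(a)=\sigma/p(a),\qquad H(y)=\mu^r\{a:\theta(a),\ s(a)\ge y\}.$$
We call $s(a)$ the *size* of $a$. It is at least $\sigma$.

**Lemma 4.1.** *There is an integer $B\ge1$ such that, for all sufficiently large $j$:*

1. *a toss of $a$ shows heads with probability between $s(a)^{-B}$ and $s(a)^{-1}$; and*
2. *$H(y)\ge y^{-B}$ for all $y\ge\sigma$.*

**Proof:** The probability of heads lies between $\gamma^j\kappa^{-m}p(a)$ and $(1-\gamma)^j\kappa^mp(a)\le p(a)/\sigma$. If $B>\log\gamma/\log(1-\gamma)$, then $\gamma^j\kappa^{-m}\ge\sigma^{-B}$ for large $j$. Since $\sigma^{-B}p(a)\ge s(a)^{-B}$, this gives (1).

By richness and monotonicity, there is $c_0>0$ with $\mu^r\{\theta,\ p\le\varepsilon\}\ge c_0\varepsilon^C$ for all $\varepsilon\in(0,1]$. Hence $H(y)\ge c_0\sigma^Cy^{-C}$ for $y\ge\sigma$. Taking also $B\ge C$ gives (2) for large $j$. ∎

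Define the constants
$$\beta=B(B+1)+1,\qquad K=3B\beta+2,\qquad \lambda=BK+1,$$
and choose an integer $W$ with $2^{W-1}\ge BK+2$. None of them depends on $j$. Now fix $j$ so large that Lemma 4.1 applies, that
$$\sigma\ge\max\{2W+2,\ \kappa^r,\ 202/\eta\},$$
and that $\exp(-s/(2\kappa^r))\le1/s$ for all $s\ge\sigma$.

For $u\ge\sigma^B$ let $Z(u)=\sup\{y:H(y)\ge1/u\}$. The function $H$ is nonincreasing, is left-continuous, and tends to zero. Thus $Z$ is finite and nondecreasing, and
$$Z(u)\ge u^{1/B},\qquad H(Z(u))\ge 1/u,\qquad \mu^r\{\theta,\ s>Z(u)\}\le 1/u. \tag{1}$$

For $s\ge\sigma$ put $F(s)=\lfloor Z(s^{K-2})^{1/\beta}\rfloor$. Then $F$ is nondecreasing and $F(s)\ge\lfloor s^3\rfloor\ge s^2$. Define integers $t_0=\sigma$ and $t_{n+1}=F(t_n)$. They satisfy
$$t_{n+1}\ge t_n^2,\qquad t_n\ge n+\sigma,\qquad t_{n+1}^{\,BK+2}\le t_{n+W}. \tag{2}$$
The *level* $\ell(a)$ of a coin is the integer $\ell$ with $t_\ell\le s(a)<t_{\ell+1}$. From (2) we get
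$$\ell(b)\ge\ell(a)+W\ \Longrightarrow\ s(b)>s(a)^\beta. \tag{3}$$
Sizes and levels are used only in the analysis. The observer never computes them.

### 4.2 Three procedures

An *$e$-toss* of $a$ consists of $e$ tosses, and succeeds if they all show heads. With $s=s(a)$, it succeeds with probability between $s^{-Be}$ and $s^{-e}$. Consider a loop that makes an $e$-toss of $a$ after each round and stops at the first success. If the rounds terminate, their number $N$ satisfies
$$\mathbb E N\le s^{Be},\qquad \Pr(N\le s^{e-1})\le 1/s,\qquad \Pr(N>s^{Be+1})\le 1/s. \tag{4}$$
These follow from comparison with a geometric variable, the union bound, and Markov's inequality, respectively.

The procedures are the following.

- **Duel$(a,b)$.** Repeat the following round. Make a $\lambda$-toss of $b$, and if it succeeds, stop: $b$ *loses*. Otherwise make a $(B+1)\lambda$-toss of $a$, and if it succeeds, stop: $b$ *wins*.
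- **Up$(a)$.** Set $c:=a$. In each round make a draw, and if it yields a coin $b$ that wins Duel$(c,b)$, set $c:=b$. After each round make a $K$-toss of $a$. At the first success, return $c$.
- **Next$(a)$.** Set $c:=a$. In each round set $c:=\mathrm{Up}(c)$. After each round make a $2$-toss of $a$. At the first success, return $c$.

All three terminate almost surely. In each loop, a round is the last with a probability bounded below by a positive number that is fixed on entry.

A duel *errs* if $b$ wins although $s(b)\le s(a)$, or loses although $s(b)\ge s(a)^\beta$.

**Lemma 4.2.** *Duel$(a,b)$ errs with probability at most $s(a)^{-\lambda}$.*

**Proof:** The expected number of rounds is at most $s(b)^{B\lambda}$, and in each round $b$ wins with probability at most $s(a)^{-(B+1)\lambda}$. If $s(b)\le s(a)$, the product is at most $s(a)^{-\lambda}$.

The expected number of rounds is also at most $s(a)^{B(B+1)\lambda}$, and in each round $b$ loses with probability at most $s(b)^{-\lambda}$. If $s(b)\ge s(a)^\beta$, this product is at most $s(a)^{-\lambda}$. ∎

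**Lemma 4.3.** *Let $a$ have size $s$ and level $\ell$. With probability at least $1-4/s$, the coin $c=\mathrm{Up}(a)$ satisfies $s(c)\ge s^2$ and $\ell+1\le\ell(c)\le\ell+2W$.*

**Proof:** Let $N$ be the number of rounds. We exclude three events.

*Some duel errs.* Until the first such error the size of $c$ does not decrease, so it is at least $s$. By (4) and Lemma 4.2, this event has probability at most $s^{BK}s^{-\lambda}=1/s$.

*No coin drawn has size at least $Z(s^{K-2})$.* Let $n=\lfloor s^{K-1}\rfloor$. We have $\Pr(N\le n)\le1/s$. By (1), the probability that $n$ draws are made and all miss this size is at most
$$(1-\kappa^{-r}s^{-(K-2)})^n\le\exp(-s/(2\kappa^r))\le1/s.$$

*Some coin drawn has size greater than $Z(s^{BK+2})$.* By (1) and (4), this has probability at most $s^{BK}\kappa^rs^{-BK-2}\le1/s$.

Suppose that none of these events occurs. Some coin $b$ with $s(b)\ge Z(s^{K-2})$ takes part in a duel. Either it wins, or the current coin already has size greater than $s(b)^{1/\beta}$. The final coin therefore has size at least $F(s)$, which is at least $s^2$ and at least $t_{\ell+1}$.

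For the upper bound, put $n'=\ell+W$. By (2), $s^{BK+2}<t_{n'}$. Also $s\le Z(s^{BK+2})$ by (1), so
$$s(c)\le Z(s^{BK+2})\le Z(t_{n'}^{K-2})<(t_{n'+1}+1)^\beta\le t_{n'+1}^{2\beta}\le t_{n'+W}.$$
Hence $\ell(c)\le\ell+2W$. ∎

A call of Next on a coin of level $\ell$ *errs* unless the level $\ell'$ of its result satisfies
$$t_\ell\le\ell'\qquad\text{and}\qquad \ell'+W\le t_{\ell+W}. \tag{5}$$

**Lemma 4.4.** *Next$(a)$ errs with probability at most $10/s(a)$. If it does not err, it at least doubles the size.*

**Proof:** Put $s=s(a)$. If the first $i$ calls of Up satisfy the conclusion of Lemma 4.3, the next one receives a coin of size at least $s^{2^i}$. So all calls satisfy it, except with probability at most $\sum_{i\ge0}4s^{-2^i}\le8/s$. By (4), the number $N$ of calls satisfies $s<N\le s^{2B+1}$, except with probability at most $2/s$.

Outside these events, $\ell'\ge N>s\ge t_\ell$. Moreover $\ell\le s$ and $2W+2\le s$, so
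$$\ell'+W\le\ell+W+2Ws^{2B+1}\le s^{2B+2}<t_{\ell+1}^{\,2B+2}\le t_{\ell+W}.$$
Finally, (5) and (2) give $\ell'\ge\ell+W$, and the last claim follows from (3). ∎

### 4.3 Counters

A *window* is a pair $J=(u,v)$ of nonnegative integers with $u+W\le v\le t_u$. A coin *lies in* $J$ if $u\le\ell(a)\le v-W$. A coin of level $\ell$ lies in the window $(\ell,\ell+W)$.

The *successor* of $J$ is $(t_u,t_v)$. It is again a window, because $t$ is a strictly increasing sequence of integers. Write $J^{(h)}=(u_h,v_h)$ for the $h$-th successor. Windows have two useful properties:

- By (5), a call of Next that does not err takes a coin in $J^{(h)}$ to a coin in $J^{(h+1)}$. It also takes any coin of level at most $v_h-W$ to one of level at most $v_{h+1}-W$.
- We have $v_h\le u_{h+1}$. So by (3), if $a$ and $b$ lie in different successors of $J$ (counting $J^{(0)}=J$) and Duel$(a,b)$ does not err, then $b$ wins exactly when it lies in the later one.

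To simulate five counters, the observer keeps a base coin $z$ and coins $x_1,\ldots,x_5$. It begins by drawing until it obtains a coin, which it assigns to all six variables. To *advance* a variable is to apply Next to it twice. The counter instructions are implemented as follows.

- **Increment $i$.** Advance $x_i$.
- **Clear $i$.** Set $x_i:=z$.
- **Test $i$** (and decrement it if it is nonzero). Set $y:=\mathrm{Next}(z)$ and run Duel$(y,x_i)$. If $x_i$ loses, answer *zero* and set $x_i:=z$. If it wins, answer *nonzero*.

Each instruction ends by advancing all six variables, except that $x_i$ is not advanced after the answer *nonzero*. From now on an *error* is an error of one of the calls of Next or Duel made directly by these instructions.

Consider a part of the execution that starts between instructions and contains no error. Choose a window $J$ in which $z$ lies, and replace $J$ by $J^{(2)}$ after each instruction. Then $z$ lies in $J$ between instructions. We say that counter $i$ *equals* $n$ if $x_i$ lies in $J^{(2n)}$.

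**Lemma 4.5.** *In such a part of the execution:*

1. *a counter that equals some number is correctly incremented and tested, and keeps its value under instructions on other counters;*
2. *any counter equals $0$ after it is cleared or answers zero; and*
3. *a counter that is never incremented answers nonzero only finitely often, whatever coin it started with.*

**Proof:** In a test, $y$ lies in $J^{(1)}$. So a coin in $J^{(2n)}$ wins the duel exactly when $n>0$. Advancing it zero, one or two times during the instruction leaves a counter equal to $n-1$, $n$ or $n+1$, respectively. This proves (1). Assertion (2) holds because $x_i$ is set to $z$ and both are then advanced once.

For (3), say that the counter is *at most* $n$ if $\ell(x_i)\le v_{2n}-W$. This holds for some $n$, since $v_h\to\infty$. Instructions on other counters preserve the bound. If $n=0$, then $\ell(x_i)<u_1\le\ell(y)$ in a test, so the answer is zero. If $n>0$, the answer nonzero lowers the bound to $n-1$. ∎

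**Lemma 4.6.** *From any moment between instructions, and whatever coins the variables hold, the probability of a later error is at most $\eta$. Almost surely there are only finitely many errors.*

**Proof:** Charge $10/s(a)$ to each direct call Next$(a)$, and $1/s(y)$ to each direct duel. By Lemmas 4.2 and 4.4, the probability of an error is at most the expected total charge of the calls up to and including the first error. We bound this total for every execution.

The successive arguments of Next in a variable form chains. A chain begins with one of the six present values or with a copy of $z$. Sizes at least double along a chain, so a chain that begins at size $s$ costs at most $20/s$. The six initial chains cost at most $120/\sigma$.

In the $n$-th instruction, counted from $0$, the size of $z$ is at least $2^n\sigma$. This instruction starts at most two chains and one duel, which together cost at most $41/(2^n\sigma)$. The total charge is therefore at most $202/\sigma\le\eta$.

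The bound applies afresh after each instruction that contains an error. So the probability that at least $n$ instructions contain errors is at most $\eta^n$. ∎

### 4.4 The reduction

**Theorem 4.7.** *Let $\mathcal D$ be a rich measured domain. There is a number $k$ with the following property. For every $\kappa\ge1$ and $\eta\in(0,1/2)$, an algorithm maps each $\Pi^0_2$ sentence $\psi=\forall i\,\exists j\,R(i,j)$ to a $k$-observer and a set $A$ of states such that, for every $\kappa$-film:*

1. *if $\psi$ is true, then $\Pr(\Box\Diamond A)=1$;*
2. *if $\psi$ is false, then $\Pr(\Box\Diamond A)=0$ and $\Pr(\Diamond A)<1$; and*
3. *if $\exists j\,R(0,j)$ is false, then $\Pr(\Diamond A)\le\eta$.*

**Proof:** Let $M$ be a machine on counters 1, 2 and 3 that halts on input $n$ exactly when $\forall i\le n\ \exists j\,R(i,j)$. The observer runs the following program.

1. Clear counters 1, 2, 3 and 5.
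2. While the test of counter 4 answers nonzero, increment counters 1 and 5.
3. While the test of counter 5 answers nonzero, increment counter 4.
4. Run $M$. Before each of its steps make a flip, and go to line 1 if it is false. If $M$ halts, go to line 5.
5. Increment counter 4. Make a flip, and visit $A$ if it is true. Go to line 1.

The procedures are not recursive, and the numbers $j,B,K,\lambda$ are constants, so the control is finite. The program holds a fixed number of coins and at most $r+m$ further frames. The control records which registers belong to which variable, so an assignment only changes this record. Hence the program is a $k$-observer, with $k$ depending only on $r$ and $m$.

Almost surely there is a moment after which no error occurs. From then on, the loops in lines 2 and 3 terminate by Lemma 4.5(3). Almost surely no execution of line 4 lasts forever, since that would need infinitely many consecutive true flips. So the program returns to line 1 infinitely often.

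After one error-free pass through lines 1–3, every counter equals some number, by Lemma 4.5(1) and (2). The simulation is exact from then on. Each pass runs $M$ on the value $n$ of counter 4, and either keeps $n$ or reaches line 5 and increments it.

Suppose that $\psi$ is true. For each $d$, almost surely infinitely many entries to line 4 are followed by $d$ true flips of the program. To see this, apply the conditional Borel–Cantelli lemma to every $d$-th entry, noting that each pass makes at least one flip. If line 5 were reached only finitely often, counter 4 would eventually have the same value $n$ at every entry. But $M$ halts on $n$ in some number $d$ of steps, so line 5 would be reached again. Thus line 5 is almost surely reached infinitely often, and so is $A$. This proves (1).

Suppose that $\psi$ is false, and let $n^*$ be the least $i$ without a witness. In the exact simulation, line 5 is reached only while counter 4 is below $n^*$. Hence $\Pr(\Box\Diamond A)=0$.

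Now suppose that the program is at line 1, that no error has occurred, and that counter 4 equals $n^*-h$ with $h\ge0$. We claim that it avoids $A$ from then on with probability at least $(1-\eta)^{h+1}\gamma^h$. For $h=0$, a visit to $A$ requires an error, and Lemma 4.6 applies. For $h>0$, with probability at least $1-\eta$ no error occurs before the next flip of line 5, if there is one. That flip is false with probability at least $\gamma$, and the claim for $h-1$ then applies.

All counters equal $0$ at the start. The claim with $h=n^*$ therefore completes (2), and the case $n^*=0$ gives (3). ∎

**Corollary 4.8.** *Fix a film over a rich domain. For some fixed $k$, the following hold for $k$-observers.*

1. *Deciding $\Pr(\Diamond A)=1$ is $\Pi^0_2$-hard. So is deciding $\Pr(\Box\Diamond A)=1$, even when this probability is promised to be $0$ or $1$. For effective films both problems are $\Pi^0_2$-complete.*
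2. *No algorithm approximates $\Pr(\Diamond A)$ within a fixed additive error smaller than $1/2$.*

**Proof:** Hardness is Theorem 4.7. For effective films, $\Pr(\Diamond A)=1$ says that for every $i$ there is a time by which $A$ is visited with probability greater than $1-1/i$. This is a $\Pi^0_2$ condition. For $\Box\Diamond A$, quantify universally over the starting time as well.

For (2), let $R(i,j)$ say that a given Turing machine halts within $j$ steps. Then $\Pr(\Diamond A)$ is $1$ if it halts and at most $\eta$ otherwise, and $\eta$ can be chosen as small as we like. ∎

## 5. The classification of homogeneous domains

In this section $\mathcal D$ is homogeneous.

**Definition 5.1 (uniform chain).** The *qualitative graph* of a $k$-observer has as nodes the pairs $(q,\tau)$, where $\tau$ is a possible $(k+1)$-type. Let $\delta(q,\tau)=(q',i)$. Then $\tau$ and $i$ determine the type of the registers after the move, and there is an edge from $(q,\tau)$ to $(q',\tau')$ for every possible $\tau'$ extending that type. The initial nodes are those with state $q_0$. The uniform chain starts at a uniformly chosen initial node and follows uniformly chosen edges.

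Every node has a successor, since a subtuple of a possible type has a possible type, and every possible type has a possible extension.

At a time $t>k$, the *trace* of the observer records its state and the type of its registers together with $X_t$. Almost surely the trace is a path of the qualitative graph. If the registers hold $\bar a$ after a move, each successor node has conditional probability at least $\rho_k(\bar a)/\kappa$. This is almost surely positive, so every finite path from an initial node has positive probability.

**Lemma 5.2.** *Let the qualitative graph of a $k$-observer have $n$ nodes, and let $U$ be a set of nodes that can be reached from every node. For a $\kappa$-film, $t>k$ and $0<\varepsilon<1$, the probability that the trace avoids $U$ at all times $t+1,\ldots,t+N$ is at most*
$$\big(\kappa(t+N)\big)^k\,G_k(\varepsilon)+\exp\!\big(-\lfloor N/n\rfloor(\varepsilon/\kappa)^n\big). \tag{6}$$

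**Proof:** Call a $k$-tuple *thin* if $\rho_k\le\varepsilon$ on it. The registers always hold frames with distinct indices. By the union bound, the first term of (6) bounds the probability that any such tuple among the first $t+N$ frames is thin.

Let $T$ be the first time after $t$ at which the trace is in $U$ or the registers are thin. From each node, some path of length between $1$ and $n$ leads to $U$. As long as the registers are not thin, each edge of this path is taken with conditional probability at least $\varepsilon/\kappa$. So if $T$ has not yet occurred, it occurs within the next $n$ steps with conditional probability at least $(\varepsilon/\kappa)^n$. The second term of (6) therefore bounds $\Pr(T>t+N)$. ∎

**Theorem 5.3.** *Let $\mathcal D$ be a homogeneous measured domain, and fix a film over it. Exactly one of the following cases holds.*

- **(I)** *For all $k$ and $C$, $G_k(\varepsilon)=O(\varepsilon^C)$ as $\varepsilon\to0$.*
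- **(II)** *Case (I) fails, but for all $k$ and $C$ there are arbitrarily small $\varepsilon>0$ with $G_k(\varepsilon)<\varepsilon^C$.*
- **(III)** *For some $k$ and $C$, $G_k(\varepsilon)\ge\varepsilon^C$ for all sufficiently small $\varepsilon>0$.*

*They have these consequences.*

1. *In cases (I) and (II), for every observer, an $\omega$-regular set of paths has probability one for the trace if and only if it has probability one in the uniform chain. Prediction is decidable, in polynomial time for each fixed $k$. For an effective film and fixed $k$, the probability of such a set can be computed to any precision.*
2. *In case (I), whenever $\Pr(\Diamond A)=1$, the time needed to reach $A$ has finite moments of all orders. In case (II), some observer reaches a set $A$ almost surely but in infinite expected time.*
3. *In case (III), the domain is rich. Prediction is undecidable, and Corollary 4.8 applies.*

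**Proof:** The cases are exhaustive and mutually exclusive by their definitions.

(1) Take $U$ and $t$ as in Lemma 5.2. Let $\varepsilon$ tend to zero along values with $G_k(\varepsilon)<\varepsilon^{k(n+1)+1}$, and put $N=\lceil\varepsilon^{-n-1}\rceil$. Both terms of (6) tend to zero. Since $t$ is arbitrary, the trace almost surely visits $U$ infinitely often.

Apply this first to the union of the bottom strongly connected components. Then apply it, for each node $v$, to the set consisting of $v$ and all nodes that cannot reach $v$. It follows that almost surely the trace enters a bottom component and visits all its nodes infinitely often. Every bottom component reachable from an initial node is entered with positive probability. The uniform chain has the same two properties.

Given an $\omega$-regular set, let the observer also run a deterministic Muller automaton for it on its own trace. The result is again a $k$-observer, and its uniform chain projects onto the original one. For both processes, the set has probability one exactly when all reachable bottom components of the product are accepting.

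For fixed $k$, the list of possible $(k+1)$-types is a finite constant. So the graph can be built and searched in polynomial time. For an effective film, compute the probabilities of having entered an accepting component and a rejecting component by time $t$. These increase to limits whose sum is one, which gives converging lower and upper bounds.

(3) Given $k$, take a variable $x_\tau$ for each possible $(k+1)$-type $\tau$, and let
$$\varphi(\bar a,\bar x)=\bigwedge_\tau\big(\tau\text{ extends }\mathrm{tp}(\bar a)\ \rightarrow\ \mathrm{tp}(\bar a,x_\tau)=\tau\big). \tag{7}$$
This is a constraint. Its probability $p(\bar a)$ is the product of the $p_\tau(\bar a)$ over the possible extensions of $\mathrm{tp}(\bar a)$. Hence $0<p\le\rho_k$ almost everywhere. In case (III), this $\varphi$ and the constraint $\theta=\mathit{true}$ witness richness.

(2) In case (I), let $U$ consist of the nodes whose state is in $A$ and the nodes from which no such node can be reached. If $\Pr(\Diamond A)=1$, the first visit to $U$ is almost surely a visit to $A$. With $t=k+1$ and $\varepsilon=N^{-1/(2n)}$, the bound (6) decreases faster than every power of $N$. So all moments are finite.

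In case (II) there are integers $k$ and $C$ with $G_k(\varepsilon)\ge\varepsilon^C$ for arbitrarily small $\varepsilon$. Then $\int\rho_k^{-C-1}\,d\mu^k=\infty$. Let an observer keep its first $k$ frames $\bar a$, and test (7) on fresh frames in blocks of $C+1$ tests. It enters $A$ when all tests of a block succeed. A block succeeds with conditional probability within a constant factor of $p(\bar a)^{C+1}$. So $A$ is reached almost surely, and the expected time is at least a positive constant times $\int p^{-C-1}\,d\mu^k=\infty$. ∎

Note that the case depends only on the measured domain, and not on the film.

## 6. The classification of semialgebraic domains

Many spatial calculi are not homogeneous, but their objects have finitely many real parameters and their relations are given by polynomial inequalities. Calculi on points, segments and discs are usually of this kind.

**Definition 6.1.** A measured domain is *bounded semialgebraic* if $\Delta\subseteq\mathbb R^d$ is a bounded semialgebraic set of positive volume, the predicates are semialgebraic, and $\mu$ is normalised volume. A measured domain is *essentially finite* if $\Delta$ has a finite Borel partition such that, for each $n$, the type of almost every $n$-tuple is determined by the cells of its entries.

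We use two published facts.

- **(A)** Let $(S_a)$ be a semialgebraic family of subsets of a bounded part of $\mathbb R^n$. The $h$-neighbourhood of the boundary of $S_a$ has volume $O(h)$ for $0<h\le1$, uniformly in $a$. Indeed, each boundary lies in the zero set of a nonzero polynomial of bounded degree, and Wongkew [1993] proves this bound for the part of such a set inside a fixed ball.
- **(B)** A positive semialgebraic function of $h>0$ is at least $h^c$ for some $c$ and all sufficiently small $h$ [Bochnak, Coste and Roy 1998, Section 2.6].

**Theorem 6.2.** *Fix a film over a bounded semialgebraic measured domain. If the domain is essentially finite, prediction is decidable. Otherwise the domain is rich, and prediction is undecidable.*

**Proof:** Suppose that the domain is essentially finite. We may assume that all cells have positive measure. Add them as unary predicates. The new domain is homogeneous, and every $\rho_k$ is at least the least measure of a cell. It falls under case (I) of Theorem 5.3. Every observer over the old domain is also one over the new domain, so prediction is decidable.

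We now show that the domain is rich or essentially finite.

*Case 1: for some constraint $\varphi(\bar a,\bar x)$, the set $\{0<p\le\varepsilon\}$ has positive measure for every $\varepsilon>0$.* Let $S_{\bar a}\subseteq\Delta^m$ be the set of $\bar x$ satisfying $\varphi(\bar a,\bar x)$. For a set $S$, let $\iota(S)$ be the supremum of the radii of open balls contained in it, or $0$ if there are none. Every point of $S$ is within $\iota(S)$ of its boundary. So by (A) there are constants $c_1,c_2>0$ with
$$c_1\,\iota(S_{\bar a})^{md}\le p(\bar a)\le c_2\,\iota(S_{\bar a}). \tag{8}$$

Consider the semialgebraic family
$$T_h=\{(\bar a,\bar b)\in\Delta^{r+m}:\varphi(\bar a,\bar b),\ \iota(S_{\bar a})\le h\}.$$
By the left inequality in (8) and Fubini's theorem, $T_h$ has positive volume for every $h>0$. Being semialgebraic, it has nonempty interior. Thus $h\mapsto\iota(T_h)$ is a positive semialgebraic function. By (B), the measure of $T_h$ is at least a fixed power of $h$ for small $h$.

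Now use $(\bar a,\bar b)$ as the parameter tuple, with
$$\theta'(\bar a,\bar b)=\varphi(\bar a,\bar b),\qquad \varphi'(\bar a,\bar b,\bar x)=\varphi(\bar a,\bar x).$$
The probability of $\varphi'$ is $p(\bar a)$. By Fubini's theorem it is positive for almost every tuple satisfying $\theta'$. By (8) it is at most $c_2h$ on $T_h$. Hence the domain is rich.

*Case 2: for every constraint there is $\varepsilon>0$ such that $\{0<p\le\varepsilon\}$ is null.* Take an atomic constraint $\alpha$ and single out one of its variables, writing $\alpha(a,\bar x)$. We find a finite partition of $\Delta$ such that
$$\alpha(a,\bar x)\leftrightarrow\alpha(b,\bar x)\quad\text{for almost all }(a,b,\bar x)\text{ with }a,b\text{ in the same cell}. \tag{9}$$

If $\bar x$ is empty, partition by the truth value of $\alpha$. Otherwise take the $\varepsilon$ that belongs to the constraint "$\alpha(a,\bar x)$ and $\alpha(b,\bar x)$ differ", with parameters $(a,b)$. Put $S_a=\{\bar x:\alpha(a,\bar x)\}$. Fix a grid of cubes of small side $h$, and group the objects $a$ according to which cubes are contained in $S_a$. There are finitely many groups.

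By (A), the sets $S_a$ and $S_b$ differ in measure $O(h)$ when $a$ and $b$ are in the same group. For small $h$ this measure is at most $\varepsilon$, and hence it is zero for almost all such pairs. This gives (9).

Up to renaming variables, there are finitely many choices of $\alpha$ and of the variable. Take the common refinement of their partitions. By (9), changing one entry at a time shows that $\alpha$ has the same truth value on almost every pair of tuples from the same product of cells. So $\alpha$ is almost everywhere constant on each such product, and the domain is essentially finite. ∎

For example, take RCC8 on unit discs whose centres lie in $[0,10]^2$. Any two distinct discs are distinguished by a set of third discs of positive measure. In an essentially finite domain, almost no two objects of the same cell can be distinguished in this way. So prediction is undecidable for a single rigid disc whose centre performs reflected Brownian motion in the square.

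## 7. Discussion 1: the calculi RCC8, $\mathcal{CDA}$ and $\mathcal{CYC}_t$

General regions do not have finitely many parameters, and the measure in an application need not be uniform. The next lemma covers such cases.

**Lemma 7.1.** *Suppose that the tuples satisfying a constraint $\theta$ have positive measure, and that a constraint $\prec$ defines a strict partial order on them. If almost every such tuple has a set of predecessors of positive measure, the domain is rich.*

**Proof:** Let $\nu$ be the product measure restricted to $\theta$, and let $\varphi(a,x)$ be $\theta(x)\wedge x\prec a$. It suffices to show that $\nu\{p\le\varepsilon\}\ge\varepsilon$ whenever $0<\varepsilon\le\nu(\theta)$.

Suppose not. Then $S=\{a:\theta(a),\ p(a)>\varepsilon\}$ is nonempty. The function $g(a)=\nu\{x\in S:x\prec a\}$ has infimum
$$g_*\ge\varepsilon-\nu\{p\le\varepsilon\}>0$$
on $S$. Choose $a\in S$ with $g(a)<2g_*$, and let $V=\{x\in S:x\prec a\}$. By transitivity, $\int_V g\,d\nu$ is the measure of the pairs $x'\prec x$ in $V^2$. By asymmetry,
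$$g_*\,\nu(V)\le\int_V g\,d\nu\le\tfrac12\nu(V)^2.$$
So $g(a)=\nu(V)\ge2g_*$, a contradiction. ∎

**Corollary 7.2.** *Consider RCC8 on the nonempty compact regular closed subsets of $\mathbb R^d$ with the Hausdorff metric ($d\ge1$), $\mathcal{CDA}$ on the plane, or $\mathcal{CYC}_t$ on the circle. If $\mu$ gives positive measure to every nonempty open set, the domain is rich. Prediction is then undecidable for every film.*

**Proof:** For RCC8, use the proper part relation. The regions contained in an open ball inside a given region form a nonempty open set of predecessors. For $\mathcal{CDA}$, use "strictly further west". For $\mathcal{CYC}_t$, use pairs of distinct orientations, with $(a',b')\prec(a,b)$ when $a,a',b',b$ are distinct and occur in this anticlockwise order. Cyclic order is a relation of the calculus. In each case Lemma 7.1 applies. ∎

## 8. Discussion 2: the role of the measure

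In a finite Markov chain, the almost-sure properties depend only on which transitions have positive probability. Over an infinite domain, two measures with the same null sets can lie on opposite sides of the decidability boundary.

**Corollary 8.1.** *Fix a film over $(\mathbb N,=)$, with weights $w_n>0$. Prediction is undecidable if and only if there is $C$ such that*
$$\sum_{n:\,w_n\le\varepsilon}w_n\ \ge\ \varepsilon^C\quad\text{for all sufficiently small }\varepsilon>0.$$

**Proof:** A new object equals a stored object $n$ with probability $w_n$. It differs from all $k$ stored objects with probability at least a positive constant depending on $k$. So for small $\varepsilon$ the displayed sum is $G_1(\varepsilon)$, and $G_1\le G_k\le kG_1$. Theorem 5.3 gives the result. ∎

The condition holds when the weights eventually decrease and satisfy $w_{n+1}\ge w_n^C$. This includes the Zipf, geometric and Poisson laws, and also $w_n\propto2^{-2^n}$. It fails for $w_n\propto2^{-n!}$, as one sees by taking $\varepsilon=w_n/2$. Since $G_1(w_n)\ge w_n$, this last measure is in case (II).

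Case (I) also contains domains that are not essentially finite.

**Example 8.2.** Let $\Delta=\prod_{i\ge1}\mathbb F_3^{\,i}$ with the uniform product measure. Join distinct objects $x$ and $y$ if the first nonzero scalar product $x_i\cdot y_i$ exists and equals $1$.

For a $k$-tuple, let $I$ be the first index at which its $k$ vectors are linearly independent. Then
$$\Pr(I>n)\le\prod_{i\le n}3^{k-i}=3^{kn-n(n+1)/2}.$$
At each index before $I$, a new object is orthogonal to all $k$ vectors with probability at least $3^{-k}$. At index $I$, it has any prescribed scalar products with probability $3^{-k}$. So every adjacency pattern has probability at least $3^{-kI}$.

The domain is therefore homogeneous, every finite graph is a possible type, and each $G_k$ decreases faster than every power of $\varepsilon$.

## 9. Conclusion

For uniformly mixing motion and observers of bounded memory, we have determined when almost-sure prediction is decidable over two classes of concrete domains. Over homogeneous domains, the uniform model in the spirit of Isli's proposal is correct whenever any algorithm is, and this happens exactly when the domain is not rich. Over bounded semialgebraic domains with the uniform measure, prediction is decidable exactly for the essentially finite ones.

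For domains outside these two classes, we have shown that richness is sufficient for undecidability, but not that it is necessary. We have not tried to minimise the number of registers. Motions that are not uniformly mixing, such as free Brownian motion in the whole plane, are not covered.
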